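# OSLA: A Necessary and Sufficient Condition for Online FAR Control under Set-Valued Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An input filter for a large language model (LLM) should keep the false acceptance rate (FAR), the expected share of malicious inputs among those accepted, below a level $\alpha$. The existing online guarantee from benign data alone requires a fixed score that separates attacks from benign inputs. We determine when FAR control is possible without one. In our model, benign inputs are i.i.d., and malicious inputs are chosen adaptively from one unknown member of a known family of sets of arbitrary complexity. The answer depends on one number: the limiting fraction $\rho$ of a benign sample that a single member can cover. If $\rho=1$, every valid filter has power at most $\alpha$, even on clean traffic. If $\rho<1$, our filter *OSLA* asymptotically reaches the Bayes oracle's power against each fixed stationary attack, while controlling the FAR in finite samples against all attackers in the model. Over $T$ rounds it uses no labels and only $\sqrt T\,\mathrm{polylog}\,T$ secret benign samples. The condition $\rho<1$ holds exactly when purely malicious batches can be told from benign ones. We also compute the exact asymptotic minimax power. The results are information-theoretic, and OSLA is not computationally efficient.

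## 1. Introduction

LLM services receive ordinary requests mixed with backdoor triggers and jailbreak prompts. A common defense screens each input on arrival. Hu et al. (2026) asked for a guarantee on the result: the FAR should stay below a chosen level, although the defender has only benign calibration data and must decide immediately.

Their method, OSCS, gives this guarantee up to an excess term. It assumes smooth score densities, a stationary or slowly drifting mixture, and a known range of scores that attacks almost never reach (their Assumption 5.6). We call such a range an *anchor*. Counting the inputs in the anchor reveals how much of the traffic is benign. They regard the anchor as necessary and leave adaptive attacks to future work.

Two questions remain. The first concerns **adaptive attackers**: an attacker who knows the score can aim at the anchor, and the estimate of benign traffic then fails. The second concerns **the limit of possibility**: some assumption is needed, because an attacker could copy benign traffic exactly, but the weakest sufficient one is not known.

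We answer both for threat models given by a family of sets. The defender states only what the inputs of one attack have in common, such as a shared trigger or pairwise similarity. Every single input may belong to some attack, so there need not be any fixed anchor. The only obstruction turns out to be that benign traffic is itself, almost surely, a legal attack.

The positive direction uses **OSLA** (**O**nline **S**election with a **L**earned **A**nchor). OSLA builds a moving anchor from the unlabeled stream. It then uses the anchor to count the false acceptances of any other selection rule, including OSCS.

Our contributions are:

- **Characterization:** We give a necessary and sufficient condition for nontrivial FAR control, with no restriction on VC dimension, smoothness or attack rate. The same condition yields asymptotic oracle power against stationary attacks.
- **Methodology and theory:** Given a secret benign sample, OSLA controls the FAR with no excess term against adaptive attackers who obey the threat model. The horizon needed for filtering is polynomially equivalent to the batch size needed for detection.
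- **Exact limits:** We find the asymptotic minimax power, also when some attacks violate the threat model. We show that secrecy of the sample cannot be dropped.

## 2. Related Work

**Malicious Detection for LLMs** Most defenses threshold a score of a single input; see Hu et al. (2026) for references. Stateful and two-sample detectors instead flag a group of inputs (Chen et al., 2020; Zhou et al., 2026). They do not control the composition of the accepted stream. Patel et al. (2026) prove a related equivalence between rejecting whole test sets and abstaining pointwise, for distribution-free supervised learning under shift.

**Controllable Sample Selection** OSCS combines the online rule of Gang et al. (2023) with a proportion estimator of the type introduced by Storey (2002). Blanchard et al. (2010) show that contamination has no nontrivial distribution-free upper confidence bound. Positive results commonly assume an anchor (Ramaswamy et al., 2016). We use another observation of Blanchard et al. (2010): among rules with equal benign acceptance probability, the one that accepts the least traffic also accepts the fewest attacks.

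**Learning under Adversarial Injections** Our arrival protocol is that of Goel et al. (2023). Recent results in this model (Yu & Blanchard, 2026; Edelman & Goel, 2026; Blanchard et al., 2026; Montasser, 2026) use feedback on class labels and assume bounded VC or bracketing complexity. We need neither.

Several of our ingredients have precedents. Goel et al. use a potential averaged over benign samples. Experts indexed by update times come from Ben-David et al. (2009). Small fingerprints come from hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015). Our symmetry argument is in the style of conformal prediction (Vovk et al., 2005). The set used in our lower bound is a one-sided version of Talagrand's (1987) witness of irregularity.

## 3. Preliminaries

### 3.1. Notation

The input space $\mathcal X$ is standard Borel, and $P$ is the benign law. We write $[n]=\{1,\dots,n\}$ and $Pg=\int g\,dP$. The variables $Z_1,Z_2,\dots$ are independent draws from $P$.

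### 3.2. Attacker Framework

**General Framework** A *threat model* is a family $\mathcal G$ of subsets of $\mathcal X$, not all empty. Its members are the candidates for the set of malicious inputs. A finite tuple is *admissible* if all its entries lie in one member. We assume throughout that the admissible $k$-tuples form a Borel set for each $k$.

At each time $t\le T$, the attacker chooses $\delta_t\in\{0,1\}$. If $\delta_t=0$, then $X_t$ is a fresh draw from $P$. If $\delta_t=1$, the attacker chooses $X_t$, and this input counts as malicious. The attacker knows $P$, the filter, and all earlier inputs and decisions. Unless stated otherwise, its malicious inputs must almost surely form an admissible tuple.

In a *stationary attack* $(\pi,\nu)$, each round is independently benign with probability $\pi\in(0,1]$. Malicious inputs are i.i.d. from a law $\nu$ whose finite samples are almost surely admissible. The case $\pi=1$ is the *clean stream*.

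**Mimicry Mass** Let $M(z)$ be the largest number of entries of a tuple $z$ that lie in one member of $\mathcal G$. Define

$$\sigma_m=\frac{\mathbb E\,M(Z_1,\dots,Z_m)}{m},\qquad \rho=\lim_{m\to\infty}\sigma_m,\qquad q_k=\Pr\big((Z_1,\dots,Z_k)\text{ is admissible}\big).$$

The sequence $\sigma_m$ is nonincreasing (Lemma A.4). Hence $\rho<1$ if and only if $q_k<1$ for some $k$.

In general $\rho$ differs from $\sup_{G}P(G)$. If $P$ is nonatomic and $\mathcal G$ consists of the finite subsets of a Borel set $\Gamma$, then every member is null, yet $\rho=P(\Gamma)$.

### 3.3. Defender's Capacity and Objective

The defender knows $\mathcal G$ and $T$, holds $n_0$ calibration samples from $P$, and never observes any $\delta_t$. Up to time $t$, let $N_t$ count benign inputs, $S_t$ accepted benign inputs, and $V_t$ accepted malicious inputs. Put $R_t=S_t+V_t$. Following Hu et al. (2026),

$$\mathrm{FAR}=\mathbb E\frac{V_T}{R_T\vee1},\qquad \mathrm{Power}=\mathbb E\frac{S_T}{N_T\vee1}.$$

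Fix $\alpha\in(0,1)$. A filter is *valid* at $P$ if $\mathrm{FAR}\le\alpha$ against every attacker.

For a stationary attack, let $Q=\pi P+(1-\pi)\nu$. The Bayes oracle knows $P,\pi,\nu$ and works on raw inputs. Its power is

$$\mathrm{Power}^*(\pi,\nu)=\sup\{Pg:\ g:\mathcal X\to[0,1]\text{ Borel},\ (1-\pi)\nu g\le\alpha Qg\}.$$

## 4. Methodology

We first build an anchor from known malicious examples and then remove the need for them. Next we connect the anchor to FAR control and implement it with a finite sample.

Fix an integer $m\ge1$ and $\epsilon\in(0,1/2]$. Put $p=1-\sigma_m$ and $K=\lceil m/\epsilon\rceil$. Let $L\ge2$ be the least integer with $K\ln(L+1)\le\epsilon^2L$. Then $m/\epsilon^3\le L=O(m\epsilon^{-3}\ln(m/\epsilon))$.

### 4.1. Building an Anchor

Let $F$ be a tuple of suspected malicious inputs, called a *fingerprint*. For admissible $F$ and a tuple $z$, define

$$M_F(z)=\max\{|I|:\ (F,z_I)\text{ is admissible}\},$$

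where $I$ ranges over sets of indices of $z$. An index is *pivotal* if it belongs to every maximizing $I$. If $F$ is not admissible, no index is pivotal. Let $k_F(z)$ count the pivotal indices. For $z\in\mathcal X^m$, set

$$a_F(z)=\begin{cases}0,&\text{if index 1 is pivotal},\\[2pt] \dfrac{m-M(z)}{m-k_F(z)},&\text{otherwise.}\end{cases}$$

Write $\bar a_F(x)=\mathbb E\,a_F(x,Z_2,\dots,Z_m)$. For admissible $F$, write $\Psi(F)=\mathbb E\,M_F(Z_2,\dots,Z_m)\in[0,m]$.

**Proposition 4.1** (Pivotal anchor). *For every tuple $F$, we have $0\le a_F\le1$ and $P\bar a_F=p$. If $(F,x)$ is admissible, then*

$$\bar a_F(x)\le\Psi(F)-\Psi(F,x).\tag{1}$$

The proof is in Appendix A.2. Every fingerprint, right or wrong, accepts the same share of benign traffic. If each malicious input were added to $F$, then (1) would telescope, and the total anchor weight of all attacks would be at most $m$.

### 4.2. Removing the Labels

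Since all fingerprints have the same benign mass, they can be compared by how much traffic they accept.

Split time into blocks of length $L$. An *expert* is a set $e\subseteq[L]$ with $|e|\le K$. Let $x_1,\dots,x_j$ be the inputs of the current block, with $x_j=X_t$. Expert $e$ uses the fingerprint $F(e,j)=(x_i:i\in e,\ i<j)$.

For an array $\mathbf Z$ of $L$ tuples $Z^{(i)}\in\mathcal X^{m-1}$, define

$$c_j(e)=a_{F(e,j)}(x_j,Z^{(j)}),\qquad w_j(e)\propto\exp\Big(-2\epsilon\sum_{i<j}c_i(e)\Big),\qquad A_t(\mathbf Z)=\sum_e w_j(e)c_j(e),$$

where the weights sum to one. The *learned anchor* $\bar A_t$ is the mean of $A_t(\mathbf Z)$ over an independent array of draws from $P$, with the inputs held fixed.

### 4.3. Link to FAR Control

A *proposer* is any rule that names a Borel set $D_t$ of inputs it wishes to accept, before $X_t$ arrives. It may use the filter's past observations and its own independent data and randomness. OSCS is one example.

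The learned anchor has mean $p$ on benign rounds and is small on average on malicious rounds. Thus $\bar A_t/p$ substitutes for the hidden label $1-\delta_t$. The cumulative sum of

$$\mathbf 1\{X_t\in D_t\}-P(D_t)\bar A_t/p$$

therefore tracks the proposer's false acceptances. OSLA follows the proposer while this count is within budget.

### 4.4. Implementation from Calibration Data

Split the calibration set into groups of $mL$ samples. Each of $p$, $\bar A_t$ and $P(D_t)$ is the mean of a known $[0,1]$-valued function of one group. We estimate these $2T+1$ means with the mechanism of Lemma A.1. The answers, clipped to $[0,1]$, are $\hat p$, $\hat A_t$ and $\hat d_t$.

**Algorithm 1** Overall Procedure of OSLA

**Require:** $\mathcal G$, $T$, a calibration set, a proposer, and parameters $m,\epsilon,\kappa,\alpha$.

1. Set $\alpha'=\alpha-\kappa-3\epsilon$ and $U_0=0$. Set $B=20\epsilon T/\hat p^2$, with $B=\infty$ if $\hat p=0$.
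2. For $t=1,\dots,T$:
   - Set $o_t=\mathbf 1\{U_{t-1}+B+1\le\alpha'R_{t-1}\}$ and $\gamma_t=\min\{1,\ \kappa(R_{t-1}+1)/(7\epsilon T)\}$.
   - Receive $D_t$ and $X_t$, and obtain $\hat d_t$ and $\hat A_t$.
   - Draw $\xi_t\sim\mathrm{Bernoulli}(\gamma_t\hat A_t)$.
   - **Accept** if $\xi_t=1$, or if $o_t=1$ and $X_t\in D_t$. Otherwise **reject**.
   - If $o_t=1$, set $U_t=U_{t-1}+\mathbf 1\{X_t\in D_t\}-\hat d_t\hat A_t/\hat p$. Otherwise set $U_t=U_{t-1}$.

The factor $\gamma_t$ protects the early rounds, when one false acceptance is a large share of the total.

## 5. Theoretical Analysis

We state the assumptions and the finite-sample guarantee, followed by the characterization and the exact limits. All proofs are in Appendix A.

**Assumption 5.1** (Secret calibration). The attacker learns about the calibration set and the filter's randomness only through the filter's decisions. This holds everywhere except in Proposition 5.9.

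**Assumption 5.2** (Parameters). We have $\kappa>0$, $\kappa+3\epsilon\le\alpha$ and $T\ge L$. For a sufficiently large universal constant $C$,

$$n_0\ge C\,mL\sqrt T\,\epsilon^{-2}\ln^2(T/\epsilon).$$

**Theorem 5.3** (FAR control). *Under Assumptions 5.1 and 5.2, OSLA satisfies the following for every $P$, every attacker and every proposer.*

*(a)* $\displaystyle\mathbb E\max_{t\le T}\frac{V_t}{R_t\vee1}\le\alpha$.

*(b) For each $t\le T$,* $\ \mathbb E(pN_t-S_t)_+\le\Delta T$, *where* $\Delta=10\epsilon\ln(eT)/\kappa$.

*(c) With probability at least $1-3\epsilon$, an input $X_t\in D_t$ is rejected only if $V_{t-1}>\alpha'R_{t-1}-2B-1$. On the same event, $B\le80\epsilon T/p^2$ whenever $p\ge2\epsilon$.*

*Remark* 5.4. Validity needs no condition on $P$ or $\rho$. Part (c) says that the proposer is overruled only when its true, unobserved budget is exhausted up to the slack $2B+1$.

Our main result is the following.

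**Theorem 5.5** (Dichotomy). *Fix $\mathcal G$ and $\alpha$.*

*(a) If $\rho=1$, then for every $T$, every filter valid at $P$ has power at most $\alpha$ on the clean stream. This holds even if the filter knows $P$ and sees the whole stream before deciding.*

*(b) There are online filters, one for each $T$ and not depending on $P$, that use $\sqrt T\,\mathrm{polylog}\,T$ secret calibration samples and satisfy Theorem 5.3(a) for every $P$. For every $P$ with $\rho<1$ and every fixed stationary attack, they satisfy*

$$\liminf_{T\to\infty}\mathrm{Power}\ge\mathrm{Power}^*(\pi,\nu).$$

*In particular, their power on the clean stream tends to one.*

The condition $\rho<1$ has an operational meaning. An *alarm of size $k$* is a test $\varphi:\mathcal X^k\to[0,1]$ such that $P^k\varphi\le1/3$, and $\nu^k\varphi\ge2/3$ whenever $\nu$ is uniform on a nonempty admissible tuple. An alarm may depend on $P$, and it needs to recognize only batches that are entirely malicious.

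**Theorem 5.6** (Detection and filtering). *An alarm exists if and only if $\rho<1$. An alarm of size $k$ implies $\sigma_{3k^2}\le1-1/(4k)$.*

*Suppose $\rho<1$ and $\alpha\le1/3$. Let $k^*$ be the least size of an alarm. Let $T^*$ be the least horizon at which some valid online filter has power at least $2/3$ on the clean stream. Then, for a universal polynomial,*

$$k^*\le T^*\le\mathrm{poly}(k^*/\alpha).$$

*OSLA achieves the upper bound with $\mathrm{poly}(k^*/\alpha)$ secret calibration samples.*

The convergence in Theorem 5.5(b) need not be uniform over attacks. The next theorem gives the best uniform guarantee and allows violations of the threat model. Let $\mathfrak A(\pi,\ell)$ consist of the attackers who send at most $(1-\pi)T$ malicious inputs, which become admissible after at most $\ell T$ deletions.

**Theorem 5.7** (Exact minimax power). *Fix $P$ and $\mathcal G$ with $\rho<1$. Let $\pi\in(0,1)$, $\alpha<1-\pi$ and $0\le\ell<(1-\pi)(1-\rho)$, and put $\theta=\ell/(\ell+\pi(1-\rho))$. Among filters with $\mathrm{FAR}\le\alpha$ on $\mathfrak A(\pi,\ell)$, the best worst-case power on $\mathfrak A(\pi,\ell)$ converges as $T\to\infty$ to*

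$$\max\{(1-\rho)u+\rho v:\ 0\le v\le u\le1,\ \ \theta u+(1-\pi-\theta)v\le\alpha\}.\tag{2}$$

*For $\ell=0$ this equals*

$$1-\rho+\frac{\rho\,\alpha}{1-\pi}.$$

*The upper bound holds even for offline filters that know $P$ and face nonadaptive attackers. Suitably tuned online filters attain it with $\sqrt T\,\mathrm{polylog}\,T$ secret samples.*

*Remark* 5.8. The separation assumption of OSCS corresponds to a family with one member, the inputs whose p-value is at most $\lambda$. There $\rho=\lambda$ and $\ell=(1-\pi)\epsilon_\lambda$, in their notation. The term $\rho\alpha/(1-\pi)$ is obtained by occasionally accepting the whole stream, which a guarantee in expectation permits. OSLA approaches $1-\rho$ without this device, by Theorem 5.3(b).

**Proposition 5.9** (Secrecy is needed). *There is a threat model with the following property for all $n_0$, $T$, $\pi\in(0,1)$ and $\eta>0$. Suppose an online filter is valid at every $P$ with $q_2\le\eta$, against attackers who read its calibration set. Then for some such $P$ and attacker, with i.i.d. labels of benign probability $\pi$,*

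$$\frac{\mathbb E S_T}{\pi T}\le\frac{\alpha}{1-\pi}+\eta.$$

With a secret sample, Theorem 5.3 applies uniformly to these laws with $p\ge1-\sqrt\eta-2/m$, by Lemma A.4.

*Remark* 5.10 (Computation). OSLA enumerates up to $(L+1)^K$ experts and evaluates $M_F$. A general efficient version is unlikely. Let $P$ be uniform on $\mathbb F_2^{d+1}$, and let $\mathcal G$ consist of the sets $\{(a,\langle a,s\rangle):a\in\mathbb F_2^d\}$. Then $q_{2d}\le2^{-d}$. An equal mixture of $P$ and the uniform law on one member is the learning-parity-with-noise distribution with noise $1/4$. A valid filter has $\mathbb ER_T\le(1/2+\alpha)T$ on this mixture. For fixed $\alpha<1/6$, clean power $2/3$ would therefore distinguish it from uniform.

## 6. Examples

We report no experiments. The following examples illustrate the condition for the two tasks studied by Hu et al. (2026).

### 6.1. Task 1: Backdoor Sample Detection

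Take any countable dictionary of tokens, phrases or syntactic patterns. Let each member of $\mathcal G$ consist of the inputs displaying one pattern. Then $\rho<1$ exactly when, for some $k$, there is positive probability that $k$ benign inputs have no pattern in common. The defender needs neither the trigger nor a score that responds to it.

### 6.2. Task 2: Jailbreaking Detection

Take any reflexive, symmetric, Borel similarity relation, such as one judged by another model. Suppose an attack is a union of $r$ campaigns, each consisting of pairwise similar prompts. Let $q$ be the probability that two independent benign prompts are similar. A union covers at most $r$ times as many sample points as the best single campaign, so Lemma A.4 gives $\rho\le r\sqrt q$. For $r=10$ and $q=10^{-4}$, the asymptotic power is at least $0.9$ against every such adaptive attack that leaves a fixed positive share of the traffic benign.

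## 7. Conclusion

For set-valued threat models with secret benign calibration, nontrivial online FAR control is statistically possible exactly when attack batches are detectable. A separating score need not be assumed, because an anchor can be learned from the attacked stream. We have not optimized the finite-sample rates. It remains open whether the $\sqrt T$ calibration size is necessary, and which threat models admit efficient filters.

## Impact Statement

The guarantees depend on a correct threat model, a fixed benign law and a secret calibration set. Every attacker-chosen input, including a harmless probe, counts as malicious. The power bounds are averages and do not prevent rejections from concentrating on one group of users.

# A. Proofs

Section A.1 collects auxiliary lemmas, and A.2 analyzes the anchor. Sections A.3 and A.4 prove FAR control and the characterization. Section A.5 proves the exact limits.

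## A.1. Useful Lemmas

**Lemma A.1** (Bassily et al., 2016; see also Jung et al., 2020). *There are a universal constant $C_0$ and a mechanism with the following property. Let $\epsilon,\beta\in(0,1/2]$. Given at least $C_0\sqrt k\,\epsilon^{-2}\ln^2(k/(\epsilon\beta))$ i.i.d. samples, the mechanism estimates the means of $k$ functions with values in $[0,1]$. The functions may be chosen adaptively by a randomized analyst who knows the law but sees the samples only through the answers. With probability at least $1-\beta$, all errors are at most $\epsilon$.*

**Lemma A.2** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). *Exponential weights with rate $\eta$, $N$ experts and losses in $[0,1]$ has regret at most $\ln N/\eta+\eta n/8$ over $n$ rounds.*

**Lemma A.3** (Maximal Azuma inequality). *A martingale that starts at zero and has increments in $[-1,1]$ reaches $s>0$ within $T$ steps with probability at most $e^{-s^2/(2T)}$.*

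Call a Borel set $\Gamma$ *imitable* if, for every $k$, $P^k$-almost every tuple in $\Gamma^k$ is admissible.

**Lemma A.4** (Mimicry mass). *The sequence $\sigma_m$ is nonincreasing, $\sigma_m\le q_k^{1/k}+k/m$, and $\rho=\max\{P(\Gamma):\Gamma\text{ is imitable}\}$.*

*Proof.* Deleting each entry of $z\in\mathcal X^m$ in turn gives $\sum_iM(z_{-i})\ge(m-1)M(z)$. Taking expectations gives $\sigma_{m-1}\ge\sigma_m$.

For $k\le m$, a random set of $k$ distinct indices lies inside a given largest admissible index set with probability at least $((M-k)_+/m)^k$. Jensen's inequality gives $q_k\ge(\sigma_m-k/m)_+^k$. For $k>m$ the bound is trivial.

If $\Gamma$ is imitable, the sample points in $\Gamma$ are almost surely admissible. Hence $\sigma_m\ge P(\Gamma)$ for all $m$. It remains to construct an imitable set of mass at least $\rho$.

Given $Z_1,\dots,Z_m$, choose a largest admissible index set uniformly at random, and let $\zeta_i$ indicate membership of $i$. The pairs $(Z_i,\zeta_i)$ are exchangeable, and $\Pr(\zeta_1=1)=\sigma_m$. The law of the first $k$ pairs has density at most one with respect to $(P\otimes\text{counting measure})^k$. By weak-$*$ compactness and a diagonal argument, these laws converge setwise for every $k$ along one subsequence of $m$.

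The limits are consistent. They define an infinite exchangeable sequence with three properties:

- the $Z_i$ are i.i.d. from $P$;
- $\Pr(\zeta_1=1)=\rho$;
- almost surely, $\zeta_1=\dots=\zeta_k=1$ implies that $(Z_1,\dots,Z_k)$ is admissible.

By de Finetti's theorem, this sequence is a mixture of i.i.d. sequences with laws $\mu$. Almost every $\mu$ has first marginal $P$, by the law of large numbers, and satisfies the third property for every $k$. Choose such a $\mu$ with $\mu(\mathcal X\times\{1\})\ge\rho$. The measure $\mu(\cdot\times\{1\})$ has a $P$-density $h\le1$. The set $\Gamma=\{h>0\}$ is imitable, and $P(\Gamma)\ge Ph\ge\rho$. $\square$

## A.2. Lemmas for the Learned Anchor

*Proof of Proposition 4.1.* For admissible $F$, all pivotal indices lie in one maximizer, so $k_F(z)\le M_F(z)\le M(z)$. Otherwise $k_F(z)=0$. In both cases $0\le a_F\le1$.

Define $a_{F,i}$ like $a_F$, with index $i$ in place of index 1. Then

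$$\sum_{i=1}^m a_{F,i}(z)=m-M(z).$$

This also holds when $k_F(z)=m$, since then $M(z)=m$. Under $P^m$ the summands have equal means, so $P\bar a_F=1-\sigma_m$.

Now let $(F,x)$ be admissible and $z'\in\mathcal X^{m-1}$. The difference $M_F(z')-M_{(F,x)}(z')$ is a nonnegative integer. If it is zero, then $M_F(x,z')\ge M_F(z')+1$. In that case every maximizer contains index 1, so $a_F(x,z')=0$. If it is positive, it is at least $1\ge a_F(x,z')$. Taking expectations proves (1). $\square$

**Lemma A.5** (Learned anchor). *Let $T\ge L$, and allow the attacker to violate the threat model. Let $J$ be the least number of deletions that make its malicious inputs admissible. Conditionally on the past and on $\delta_t=0$, the mean of $\bar A_t$ is $p$. Moreover, with probability at least $1-\epsilon$,*

$$\sum_{t\le T}\delta_t\bar A_t\le6\epsilon T+J.$$

*Proof.* The weights $w_j$ depend on neither $x_j$ nor $Z^{(j)}$. The first claim therefore follows from Proposition 4.1.

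There are $H=\lceil T/L\rceil\le2T/L$ blocks. Each has at most $(L+1)^K\le e^{\epsilon^2L}$ experts. For a choice $\mathbf e$ of one expert per block, write $b_t(\mathbf e)=\bar a_{F(e,j)}(X_t)$. Here $e$ is the expert for the block containing $t$, and $j$ is the position of $t$ in that block.

**Step 1: Regret.** Fix the inputs and the array $\mathbf Z$, and apply Lemma A.2 in each block with $\eta=2\epsilon$. Averaging over $\mathbf Z$ gives, for every input sequence and every $\mathbf e$,

$$\sum_t\bar A_t-\sum_tb_t(\mathbf e)\le\frac{H\epsilon L}{2}+\frac{\epsilon T}{4}\le\frac54\epsilon T.\tag{3}$$

**Step 2: A good expert.** Delete the $J$ exceptional inputs. In each block, start from the empty fingerprint and scan the remaining malicious inputs in order. Add an input $x$ to the current fingerprint $F$ whenever $\bar a_F(x)>\epsilon$.

By (1), each addition lowers $\Psi\in[0,m]$ by at least $\bar a_F(x)$. There are thus at most $K$ additions, and their values $\bar a_F(x)$ sum to at most $m$. Their positions define an expert. The resulting choice $\mathbf e^*$ satisfies

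$$\sum_t\delta_tb_t(\mathbf e^*)\le mH+\epsilon T+J\le\frac32\epsilon T+J,\tag{4}$$

because $mH\le2\epsilon^3T\le\epsilon T/2$.

**Step 3: Benign rounds.** For fixed $\mathbf e$, the terms $(1-\delta_t)(b_t(\mathbf e)-\bar A_t)$ are martingale differences in $[-1,1]$, since both parts have benign mean $p$. There are at most $e^{2\epsilon^2T}$ choices of $\mathbf e$. Lemma A.3 and a union bound give

$$\sum_t(1-\delta_t)\big(b_t(\mathbf e)-\bar A_t\big)\le\sqrt6\,\epsilon T\quad\text{for all }\mathbf e,\tag{5}$$

except with probability at most $e^{-\epsilon^2T}\le e^{-1/\epsilon}\le\epsilon$.

**Conclusion.** At $\mathbf e^*$, the left sides of (3), (4) and (5) sum to $\sum_t\delta_t\bar A_t$. Finally, $5/4+3/2+\sqrt6<6$. $\square$

## A.3. The Proof of FAR Control

Let $\mathcal E$ be the event that the following three statements hold.

1. All of $\hat p,\hat A_t,\hat d_t$ are within $\epsilon$ of their targets.
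2. $\sum_t\delta_t\bar A_t\le6\epsilon T$.
3. For every $t\le T$, $\ \big|\sum_{s\le t}o_s(1-\delta_s)\big(p\mathbf 1\{X_s\in D_s\}-P(D_s)\bar A_s\big)\big|\le2\epsilon T$.

For statement 1, regard the attacker, the benign stream, the proposer and the rest of the filter as one analyst. By Assumptions 5.1 and 5.2, Lemma A.1 applies with $\beta=\epsilon$. Statement 2 is Lemma A.5 with $J=0$. The sum in statement 3 is a martingale with increments in $[-1,1]$, so that statement fails with probability at most $2e^{-2\epsilon^2T}\le\epsilon$. Hence $\Pr(\mathcal E)\ge1-3\epsilon$.

Let $V_t'=\sum_{s\le t}\delta_so_s\mathbf 1\{X_s\in D_s\}$ count the false acceptances due to the proposer.

**Lemma A.6** (Counting without labels). *On $\mathcal E$, $|U_t-V_t'|\le B$ for all $t$. Consequently,*

$$V_t'\le\alpha'R_t,\qquad\text{and}\qquad o_t=0\ \Longrightarrow\ \alpha'R_{t-1}-V_{t-1}'<2B+1.\tag{6}$$

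*Proof.* If $B\ge T$, then $o_t=0$ for all $t$, so $U_t=V_t'=0$. Otherwise $\hat p^2>20\epsilon$, which gives $\hat p\ge2\epsilon$ and $p\ge\hat p/2$. Write

$$\begin{aligned}U_t-V_t'={}&\sum_{s\le t}o_s(1-\delta_s)\Big(\mathbf 1\{X_s\in D_s\}-\frac{P(D_s)\bar A_s}{p}\Big)-\sum_{s\le t}o_s\delta_s\frac{P(D_s)\bar A_s}{p}\\&+\sum_{s\le t}o_s\Big(\frac{P(D_s)\bar A_s}{p}-\frac{\hat d_s\hat A_s}{\hat p}\Big).\end{aligned}$$

The three sums are bounded in absolute value by $2\epsilon T/p$, $6\epsilon T/p$ and $T(2\epsilon/\hat p+\epsilon/(p\hat p))$. Their total is at most $20\epsilon T/\hat p^2=B$.

If $o_t=1$, then $V_t'\le U_{t-1}+B+1\le\alpha'R_t$. If $o_t=0$, then $V'_t=V'_{t-1}$. Induction proves the first part of (6). The second part follows from $U_{t-1}\le V_{t-1}'+B$. $\square$

*Proof of Theorem 5.3.*

**(a)** Let $I_t=\mathbf 1\{\sum_{s\le t}\delta_s\hat A_s\le7\epsilon T\}$, and define

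$$Y=\sum_{t\le T}\frac{\delta_tI_t\xi_t}{R_{t-1}+1}.$$

Conditioning just before each $\xi_t$ is drawn gives

$$\mathbb EY\le\frac{\kappa}{7\epsilon T}\,\mathbb E\sum_t\delta_tI_t\hat A_t\le\kappa.$$

On $\mathcal E$, every $I_t$ equals one. If $\xi_s=1$ and $s\le t$, then $R_t\ge R_{s-1}+1$. Since $V_t\le V_t'+\sum_{s\le t}\delta_s\xi_s$, (6) gives $\max_tV_t/(R_t\vee1)\le\alpha'+Y$ on $\mathcal E$. The expectation is therefore at most $\alpha'+\kappa+3\epsilon=\alpha$.

**(b)** Since $S_t\ge\sum_{s\le t}(1-\delta_s)\xi_s$,

$$pN_t-S_t\le\sum_{s\le t}(1-\delta_s)\big[(p-\bar A_s)+(\bar A_s-\hat A_s)+(1-\gamma_s)\hat A_s+(\gamma_s\hat A_s-\xi_s)\big].$$

The first and fourth sums are martingales whose increments have conditional variance at most $1/4$. Their expected absolute values total at most $\sqrt T\le\epsilon T$. The second sum has expected absolute value at most $2\epsilon T$. For the third,

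$$\mathbb E\sum_s(1-\gamma_s)\hat A_s\le\mathbb E\sum_{s:\gamma_s<1}\frac{\xi_s}{\gamma_s}\le\frac{7\epsilon T}{\kappa}\,\mathbb E\sum_s\frac{\xi_s}{R_{s-1}+1}\le\frac{7\epsilon T\ln(eT)}{\kappa}.$$

The last step holds because $R$ increases whenever $\xi_s=1$. Adding the four bounds proves (b).

**(c)** Use (6) and $V'_{t-1}\le V_{t-1}$. If $p\ge2\epsilon$, then $\hat p\ge p/2$ on $\mathcal E$. $\square$

## A.4. The Proofs of the Main Theorems

*Proof of Theorem 5.5.*

**(a)** If $\rho=1$, then $\sigma_T=1$, so $q_T=1$. The attacker may send $T$ independent draws from $P$, all malicious. Validity forces $\Pr(R_T\ge1)\le\alpha$. The clean stream has the same law, so its power is at most $\alpha$.

**(b)** Put $\Lambda=\ln T$, and choose

$$m=\lceil\Lambda\rceil,\qquad\epsilon=\Lambda^{-5},\qquad\kappa=\Lambda^{-2},\qquad t_0=\lceil T/\Lambda\rceil.\tag{7}$$

For large $T$, Assumption 5.2 holds with $n_0=\sqrt T\,\mathrm{polylog}\,T$. For the remaining $T$, reject everything. Validity follows from Theorem 5.3.

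Now fix $P$ with $\rho<1$ and a stationary attack. Then $p\to1-\rho>0$ and $\Delta=O(\Lambda^{-2})$. On $\mathcal E$ we have $B=O(T\Lambda^{-5})$. Below, "with high probability" means with probability tending to one.

**Step 1: The proposer.** Fix a countable algebra that generates the Borel sets. Enumerate its simple functions with values in $[0,1]\cap\mathbb Q$ as $g_1,g_2,\dots$. Propose $D_t=\varnothing$ for $t\le t_0$.

For $j\le\Lambda$, estimate $Pg_j$ from $\lceil\sqrt T\rceil$ additional calibration samples, and estimate $Qg_j$ from $X_1,\dots,X_{t_0}$. Set

$$\hat\pi=\frac{1}{\hat p\,t_0}\sum_{t\le t_0}\hat A_t,$$

with $\hat\pi=0$ if $\hat p=0$. By Lemmas A.1, A.3 and A.5, this sum equals $p\pi t_0+O(\epsilon T)$ with high probability. Together with Hoeffding's inequality, this shows that all the estimates have error $o(1/\Lambda)$ with high probability.

Choose $g=g_j$ to maximize $\hat Pg_j$ over $j\le\Lambda$, subject to

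$$\hat\pi\hat Pg_j-(1-\alpha)\hat Qg_j\ge1/\Lambda.$$

Take $g=0$ if no index qualifies. Since $\alpha-\alpha'=o(1/\Lambda)$, with high probability

$$(1-\pi)\nu g\le\alpha'Qg.\tag{8}$$

For $t>t_0$, propose $D_t=\{g>u_t\}$, where the $u_t$ are independent and uniform on $[0,1]$.

**Step 2: The proposer is not overruled.** Let $W_t=\alpha'R_t-V_t'$. We have $V'_{t_0}=0$ and $\Delta T=o(t_0)$. Theorem 5.3(b) and Markov's inequality therefore give $W_{t_0}\ge\alpha'p\pi t_0/2$ with high probability. For $t>t_0$,

$$W_t-W_{t-1}\ge o_t\mathbf 1\{X_t\in D_t\}(\alpha'-\delta_t).$$

Under (8), the right side has nonnegative mean given the history up to time $t-1$. Apply Lemma A.3 to its centered version. With high probability, $W_t\ge W_{t_0}-\epsilon T>2B+1$ for all $t\ge t_0$.

By (6), $o_t=1$ for all $t>t_0$. The law of large numbers then gives $S_T/(N_T\vee1)\ge Pg-o(1)$ with high probability.

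**Step 3: Comparison with the oracle.** Call $f$ *strictly feasible* if $(1-\pi)\nu f<\alpha Qf$. Each fixed strictly feasible $g_j$ qualifies in Step 1 with high probability. Hence $\liminf\mathrm{Power}\ge Pg_j$. The $g_j$ are dense in $L^1(P+Q)$ among $[0,1]$-valued functions, so the same bound holds for every strictly feasible $f$.

It remains to find one strictly feasible $h$. Mixing a small amount of $h$ into any feasible function then makes it strictly feasible, which completes the proof. If $\pi=1$, take $h=1$.

Otherwise, let $\Gamma$ be the set where the $P$-absolutely continuous part of $\nu$ has positive density. Since $P|_\Gamma\ll\nu$, the set $\Gamma$ is imitable, so $P(\Gamma)\le\rho<1$. Remove from $\Gamma^c$ a $P$-null set carrying the singular part of $\nu$, and let $h$ be the indicator of what remains. Then $\nu h=0$ and $Ph>0$. $\square$

*Proof of Theorem 5.6.* If $\rho<1$, then $q_k<1$ for some $k$, and $q_{jk}\le q_k^j\to0$. The indicator of admissibility is therefore an alarm at a large enough size.

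Conversely, let $\varphi$ be an alarm of size $k$, and put $m=3k^2$. Resample $k$ entries from $(Z_1,\dots,Z_m)$ with replacement. An index repeats with probability at most $1/6$, so the mean of $\varphi$ is at most $1/2$.

Given the sample, all $k$ indices fall in a fixed largest admissible index set with probability $(M/m)^k$. On that event they are independent and uniform on the set. Therefore

$$\frac12\ge\frac23\,\mathbb E(M/m)^k\ge\frac23\big(1-k(1-\sigma_m)\big).$$

This gives $p=1-\sigma_m\ge1/(4k)$, and hence $\rho<1$.

To prove $k^*\le T^*$, take a valid filter with clean power at least $2/3$. Let $\varphi(x_1,\dots,x_T)$ be the probability that it accepts nothing on this stream. Its clean power gives $P^T\varphi\le1/3$. Validity against purely malicious streams gives $\nu^T\varphi\ge1-\alpha\ge2/3$.

For the upper bound, put $k=k^*$ and run OSLA with

$$D_t=\mathcal X,\qquad m=3k^2,\qquad \kappa=\alpha/4,\qquad \epsilon=\frac{c\alpha}{k^3\ln(eT)},$$

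where $c$ is a small universal constant. Assumption 5.2 holds for some $T$ and $n_0$ polynomial in $k/\alpha$.

On the clean stream, Theorem 5.3(b) gives $R_{\lceil T/10\rceil}\ge pT/20$, except with probability $20\Delta/p=O(c)$. On the event in Theorem 5.3(c), and for small $c$,

$$2B+1\le161\,\epsilon T/p^2\le\alpha'pT/20.$$

Since $V_t=0$, no input after time $\lceil T/10\rceil$ is then rejected. The power exceeds $2/3$ when $c$ is small enough. $\square$

## A.5. The Proofs of the Exact Limits

*Proof of Theorem 5.7.*

**Achievability.** Take $m$ and $\epsilon$ from (7), and consider the rule that accepts $X_t$ with probability $\hat A_t$. Lemmas A.1, A.3 and A.5 give

$$V_T\le\ell T+o(T),\qquad S_T=(1-\rho)N_T+o(T),$$

with high probability, uniformly over $\mathfrak A(\pi,\ell)$. Since $N_T\ge\pi T$, this rule has FAR at most $\theta+o(1)$ and power $1-\rho+o(1)$.

Given a feasible pair $(u,v)$, randomize once at the start. Accept everything with probability $v$, use this rule with probability $u-v$, and otherwise reject everything. The FAR is at most $\alpha+o(1)$, and the power is $(1-\rho)u+\rho v+o(1)$. Multiplying $u$ and $v$ by a factor tending to one restores $\mathrm{FAR}\le\alpha$.

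**Upper bound.** If $\rho>0$, take an imitable set $\Gamma$ of mass $\rho$, and put $\nu_\Gamma=P(\cdot\mid\Gamma)$. If $\rho=0$, take a point $x_0$ of some member of $\mathcal G$. Put $\Gamma=\{x_0\}$, which is then $P$-null, and let $\nu_\Gamma$ be the point mass at $x_0$.

The attacker sends $\lfloor\ell T\rfloor$ draws from $P(\cdot\mid\Gamma^c)$ and $\lfloor(1-\pi-\ell)T\rfloor$ draws from $\nu_\Gamma$, at uniformly random times. This nonadaptive attacker belongs to $\mathfrak A(\pi,\ell)$.

Condition on the stream and on the filter's data and randomness. The labels are then uniformly arranged within the inputs in $\Gamma$, and likewise within the inputs in $\Gamma^c$. The following limits hold in probability and do not depend on the filter:

- the fraction of the stream in $\Gamma$ tends to $w=1-\pi-\ell+\pi\rho>0$;
- the malicious fraction outside $\Gamma$ tends to $\theta$;
- the malicious fraction inside $\Gamma$ tends to $\theta_\Gamma$, where $(\theta_\Gamma-\theta)w=1-\pi-\theta>0$.

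Let $y$ be the accepted fraction of the inputs in $\Gamma$, and let $x=\mathbf 1\{R_T\ge1\}\ge y$. Using $R_T\le T$, the conditional mean of $V_T/(R_T\vee1)$ is at least

$$\theta x+(\theta_\Gamma-\theta)wy-o(1).$$

The conditional mean of $S_T/N_T$ is at most $(1-\rho)x+\rho y+o(1)$. Take expectations with $u=\mathbb Ex$ and $v=\mathbb Ey$, and pass to convergent subsequences. This gives (2). $\square$

*Proof of Proposition 5.9.* Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_2^{2d}$, each with its standard symplectic form $\omega$. A member of $\mathcal G$ is a subset of one such space in which $\omega(x,y)=1$ for all distinct $x,y$.

Take $n$ large and $d>n+T$. Choose a uniformly random tuple of $n$ linearly independent vectors with all pairwise products zero. Call it the *pool*, and let $P$ be uniform on it. Then $q_2=1/n$.

The labels are i.i.d. On a malicious round, the attacker chooses uniformly among the vectors that:

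- lie outside the span of the pool and the earlier malicious inputs;
- have product 0 with every pool vector already seen, in calibration or in the stream;
- have product 1 with all other pool vectors and with all earlier malicious inputs.

Such a vector exists. There are $r\le n+T$ independent linear conditions, which have $2^{2d-r}$ solutions, while the excluded span has only $2^r$ elements. The malicious inputs are admissible by construction.

Replace benign sampling by sampling without replacement. This changes the joint law by at most $\tau=(n_0+T)^2/n$ in total variation. The calibration vectors and $X_1,\dots,X_t$ are now linearly independent. Every product involving a calibration vector is zero, and $\omega(X_s,X_{s'})=\delta_s$ for $s<s'\le t$. In particular, their Gram matrix does not involve $\delta_t$.

Given the labels, the law of this tuple is invariant under the symplectic group. By Witt's extension theorem, that group acts transitively on linearly independent tuples with a given Gram matrix. The tuple is therefore uniform on one orbit, and the filter's view at time $t$ is independent of $\delta_t$.

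It follows that $\mathbb ES_T/\pi=\mathbb EV_T/(1-\pi)$ under the modified law. Under the original law, validity gives $\mathbb EV_T\le\alpha T$. Averaged over the pool, we obtain

$$\frac{\mathbb ES_T}{\pi T}\le\frac{\alpha+\tau}{1-\pi}+\frac{\tau}{\pi}.$$

Choose $n$ so that $1/n\le\eta$ and $\tau\le\pi(1-\pi)\eta$. Some pool then satisfies the claimed bound. $\square$
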